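# An infinite-order phase transition in one-bit blind calibration with binary signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary signal of length $N$ can be recovered from about $1.25N$ one-bit Gaussian measurements when all sensor thresholds are zero. We ask what remains of this when each sensor has its own unknown threshold $d$ and measures a fixed number $P$ of independent, uniform binary signals without noise. The thresholds are i.i.d. with a known Lipschitz density.

The signals themselves then cannot be recovered perfectly at any finite measurement rate, but their differences can. We prove that this requires a rate of at least
$$\alpha_c=\frac{4\pi}{(P-1)\,\mathbb E\,e^{-d^2}} .$$

For two signals this bound is exact, and a polynomial-time algorithm succeeds at every larger rate. The transition is of infinite order: at rate $(1-\delta)\alpha_c$, the optimal fraction of errors is $\exp\left(-(1+o(1))\frac{\log(1/\delta)}{2\delta}\right)$ as $\delta\to0$. For any $P\ge2$, as the spread of the thresholds shrinks to zero, the optimal rate tends to the larger of $4\pi/(P-1)$ and the calibrated rate. An arbitrarily small decalibration thus multiplies the rate needed for two signals by about ten.

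**Keywords:** blind sensor calibration, one-bit sensing, binary perceptron, exact recovery, phase transitions, message passing.

## Introduction

Schülke's thesis [1] contains two separate observations on one-bit sensing. In its Section 3.5.1, binary signals undergo a first-order transition to perfect recovery. In its Section 6.3.3, unknown thresholds are learned numerically from a few unknown signals with continuous values.

We put the two together: **does perfect recovery of binary signals survive when the thresholds are unknown?** For one signal, an unknown threshold is just noise, and the answer is no. Two signals do not suffice to learn any threshold accurately, so one might expect the same answer. In fact their difference can be recovered without a single error, and the transition that allows this is not of first order.

### Organization of the paper

Section 1 gives the setting and Section 2 the results. Section 3 proves the lower bounds. Section 4 analyses message passing for two signals. Section 5 studies the neighbourhood of the solution for any number of signals. Section 6 treats nearly calibrated sensors.

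### Main contributions

- A closed-form lower bound on the measurement rate, for every $P\ge2$ and every Lipschitz threshold density.
- For $P=2$, a polynomial-time algorithm that matches this bound, and the essential singularity of the optimal error, including its leading constant.
- For every $P\ge2$, the limit of the optimal rate as the decalibration vanishes. When this limit exceeds the calibrated rate, we obtain the exact rate and the singularity for all small decalibrations.

## 1 Setting

### 1.1 Signals, matrix and sensors

The signals $x_1,\dots,x_P$ are the columns of a uniform matrix $X\in\{\pm1\}^{N\times P}$, with rows $X_i$. The matrix $F\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries. The thresholds $d_\mu$ are i.i.d. with law $p_D$. These three objects are independent, and the measurements are
$$y_{\mu l}=\operatorname{sign}(z_{\mu l}-d_\mu),\qquad z=FX .$$
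The decoder knows $F$, $y$ and $p_D$. We let $N\to\infty$ with $P$, $p_D$ and $\alpha=M/N$ fixed. We call $p_D$ *regular* if it has a Lipschitz density. Gaussian, logistic and Laplace laws are regular.

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, $H$ for entropy and $h_2$ for binary entropy. Matrices carry the Euclidean inner product and norm $|\cdot|$. "W.h.p." means with probability tending to one. We set
$$\kappa=\mathbb E e^{-d^2},\qquad K=\mathbb E\varphi(d)^2=\frac{\kappa}{2\pi},\qquad \alpha_c=\frac{2}{(P-1)K},\qquad \delta=1-\frac{\alpha}{\alpha_c}.$$

### 1.2 Measures of recovery

Let $\Pi_0$ be the projection of $\mathbb R^P$ orthogonal to the all-ones vector, and let $\bar X_i=\Pi_0X_i$. Knowing $\bar X$ is the same as knowing all differences $x_l-x_m$. It determines every row of $X$ except those whose $P$ entries are equal. We define
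$$\operatorname{dist}(X',X)=\#\{i:\bar X'_i\ne\bar X_i\},\qquad \mathcal E_N=\min_{\text{decoders}}\frac1N\,\mathbb E\operatorname{dist}(\hat X,X).$$
The *perfect recovery rate* $\alpha^*$ is the infimum of the rates at which some decoder achieves $\operatorname{dist}(\hat X,X)=0$ w.h.p.

The calibrated reference is
$$\alpha_0=\inf\{\alpha: H(x_1\mid F,\operatorname{sign}(Fx_1))=o(N)\}.$$
This is the first-order transition of the binary perceptron, predicted in [4] and proved in [5]. Numerically, $\alpha_0\approx1.249$.

### 1.3 Existing work

Message passing for blind calibration was developed in [1, 2]. Its state evolution was derived in [3] and tested on gain calibration. One unknown threshold common to all measurements is considered in [6].

For a single signal, Barbier et al. [5] prove the replica formula for generalized linear models. They point out that perfect recovery is a fixed point of state evolution only if the Fisher information of the channel diverges. Uezu [7] used replicas to study how perfect learning of a binary perceptron depends on the local behaviour of a noisy rule.

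Our problem is a borderline case, in which the divergence is logarithmic. Such divergences are classical for location families whose density vanishes linearly [8]. Here the divergence appears when several signals share a threshold, however smooth $p_D$ is.

An infinite-order recovery transition was predicted for planted matching in [9] and proved in [10], with the different singularity $e^{-\Theta(1/\sqrt\delta)}$. We know of no earlier determination of $\alpha^*$, or of the order of the transition, for sensors with unknown thresholds.

We use two substantial published results, the replica formula [5] and state evolution [11, 12]. Upgrading an almost exact estimate by local corrections is a familiar strategy from community detection [13].

## 2 Phases and phase transitions

Put
$$\ell(\delta)=\frac1{2\delta}\log\Big(\frac1\delta\log\frac1\delta\Big).$$

**Theorem 1 (lower bounds).** *Let $p_D$ be regular.*

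*(a) Let $P\ge2$. For every $\alpha<\alpha_c$, $\liminf\mathcal E_N>0$. For small $\delta>0$, $\liminf\mathcal E_N\ge e^{-\ell(\delta)-C/\delta}$, where $C$ depends on $P$ and $p_D$. Both statements hold even if $x_2,\dots,x_P$ are revealed.*

*(b) For every $P\ge1$ and every $\alpha$, the expected fraction of rows of $X$ itself that a decoder gets wrong stays bounded away from zero.*

**Theorem 2 (two signals).** *Let $P=2$ and let $p_D$ be any law.*

*(a) If $\alpha>\alpha_c$, an algorithm using $O(N^2\log N)$ arithmetic operations returns $x_1-x_2$ exactly, w.h.p.*

*(b) At $\alpha=\alpha_c$, $\mathcal E_N\to0$. For small $\delta>0$, a number of message-passing iterations independent of $N$ gives w.h.p. a fraction of errors at most $e^{-\ell(\delta)+C/\delta}$.*

For two signals and regular $p_D$, it follows that $\alpha^*=4\pi/\kappa$. For thresholds $\mathcal N(0,\tau^2)$ with $\tau>0$, this reads
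$$\alpha^*=4\pi\sqrt{1+2\tau^2}.$$
Revealing one of the two signals does not lower this rate. Moreover, both the lower and the upper limit of $\mathcal E_N$ satisfy
$$\log\mathcal E=-\ell(\delta)+O(1/\delta)\qquad(\delta\downarrow0).\tag{1}$$
The error is positive below $\alpha_c$ but vanishes faster than every power of $\delta$. This is what we mean by infinite order.

**Theorem 3 (nearly calibrated sensors).** *Let $P\ge2$ and $d=\tau d_0$, where $d_0$ has a fixed regular law.*

*(a) If $4\pi/(P-1)>\alpha_0$, then for all sufficiently small $\tau>0$ we have $\alpha^*=\alpha_c$, and (1) holds.*

*(b) For every $P\ge2$,*
$$\lim_{\tau\downarrow0}\alpha^*=\max\Big\{\alpha_0,\frac{4\pi}{P-1}\Big\}.$$

With the numerical value of $\alpha_0$, case (a) is $P\le11$, since $4\pi/10\approx1.257$. It thus takes twelve signals to make an infinitesimal decalibration harmless. The decoder used for Theorem 3 is not polynomial-time.

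**Origin of the transition.** The following heuristic is not used in the proofs. If a sensor gives different outputs for two signals, its threshold lies in the gap $g=|z_l-z_m|$. The likelihood of this is proportional to $g$, so the sensor carries Fisher information $1/g^2$. Small gaps that contain the threshold have density $2Kg$. The total information therefore diverges logarithmically, and is cut off by the current mean squared error $v$. A binary entry is misread with probability exponentially small in this information, which gives the recursion
$$v\longmapsto \text{const}\cdot v^{\alpha/\alpha_c}\big/\sqrt{\log(1/v)}.$$
Its stable fixed point has the behaviour (1).

## 3 The impossible phase

In this section $p_D$ has a $\Lambda$-Lipschitz density $p$, which is then bounded, and distribution function $G$. Constants depend on $P$ and $p$.

### Step 1: the information carried by one sensor

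Let $z_1=\omega+\sqrt v\,\xi$, where $\omega\sim\mathcal N(0,1-v)$ and $\xi,z_2,\dots,z_P$ are standard Gaussians, all independent of each other and of $d$. Let $y_l=\operatorname{sign}(z_l-d)$, and define
$$\mathcal I(v)=I\big(z_1;y_1\mid\omega,(z_l,y_l)_{l\ge2}\big).$$

**Lemma 4.** *For $v\le1/2$, $\ \mathcal I(v)\le \alpha_c^{-1}v\log(1/v)+Cv$.*

*Proof.* Put $\sigma=\sqrt v$. The points $z_2,\dots,z_P$ cut the line into $P$ intervals $(a,b)$. Each interval gives two possible outputs $y$. Given $z_1=t$, their probabilities are $f(t)=\mathbb P(a<d<\min(t,b))$ and its mirror image $\mathbb P(\max(t,a)<d<b)$. Hence
$$\mathcal I(v)=\mathbb E\sum_f\operatorname{Ent}f(\omega+\sigma\xi),$$
where $\operatorname{Ent}f=\mathbb E_\xi f\log(f/\mathbb E_\xi f)$. We treat the first type of output, the other being symmetric.

Let $\chi(t)=\min\{1,(t-a)_+/\sigma\}$, with $\chi=1$ if $a=-\infty$. Since $\operatorname{Ent}$ is convex and homogeneous,
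$$\operatorname{Ent}f\le\operatorname{Ent}(f\chi^2)+\operatorname{Ent}(f(1-\chi^2)).$$

The function $f(1-\chi^2)$ is at most $C\sigma$ and is supported in $(a,a+\sigma)$. A function with values in $[0,c]$ and mean $cm$ has $\operatorname{Ent}\le cm\log(1/m)\le c\sqrt m$. Here $m\le\mathbb P(a<z_1<a+\sigma\mid\omega)$, and $\omega$ has a bounded density, so $\mathbb E\sqrt m\le C\sigma$. This term contributes $O(v)$.

The Gaussian logarithmic Sobolev inequality [14] bounds the mean of the other term by $2v\,\mathbb E[((\chi\sqrt f)'(z_1))^2]$. By (A.1) in the appendix,
$$f'(t)^2/f(t)\le p(t)/(t-a)+2\Lambda .$$
The squared derivative is thus at most $C/\sigma$ on $(a,a+\sigma)$, which contributes $O(v)$. Beyond $a+\sigma$ it is at most $p(t)/(4(t-a))+\Lambda/2$.

Each $z_l$ with $l\ge2$ occurs once as a left endpoint and once as a right endpoint. Therefore
$$\mathcal I(v)\le\frac{(P-1)v}{2}\,\mathbb E\Big[\frac{p(z_1)}{|z_1-z_2|};\,|z_1-z_2|>\sigma\Big]+Cv .$$
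The expectation is $2\log(1/\sigma)\int p\varphi^2+O(1)=K\log(1/v)+O(1)$. ∎

### Step 2: reduction to a generalized linear model

We use Theorem 1 of [5] in the following form. Let $x$ be uniform in $\{\pm1\}^N$. Let $o_\mu$ be a finite-valued function of $(Fx)_\mu$ and of i.i.d. auxiliary variables, almost everywhere continuous in $(Fx)_\mu$. Then
$$\lim\frac{H(x\mid F,o)}N=\sup_{v\in[0,1]}\inf_{\gamma\ge0}\Big\{h(\gamma)+\frac{\gamma v}2-\alpha I(z_1;o\mid\omega)\Big\}.\tag{2}$$
Here $z_1=\omega+\sqrt v\xi$ as above, and $h(\gamma)$ is the entropy of a uniform sign $s$ given $\sqrt\gamma s+\xi$.

**Lemma 5.** *For every $v\in(0,1)$,*
$$\liminf\frac1NH(x_1\mid F,y,x_2,\dots,x_P)\ge\inf_{\gamma\ge0}\Big\{h(\gamma)+\frac{\gamma v}2\Big\}-\alpha\mathcal I(v).$$

*Proof.* Let $\Pi$ project onto the span of $x_2,\dots,x_P$, let $F'$ be an independent copy of $F$, and put $\tilde F=F(1-\Pi)+F'\Pi$. Given $x_2,\dots,x_P$, the matrix $\tilde F$ has the law of $F$ and is independent of $(F\Pi,d)$. The vector $\tilde z=\tilde Fx_1$ satisfies $\mathbb E(\tilde z_\mu-z_{\mu1})^2\le2P/N$.

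Let $(a_\mu,b_\mu)$ be the interval in which the signals $l\ge2$ locate $d_\mu$. Write
$$G(d_\mu)=(1-U_\mu)G(a_\mu)+U_\mu G(b_\mu).$$
Given $\mathcal O=(F,\tilde F,(x_l,y_l)_{l\ge2})$, the $U_\mu$ are i.i.d. uniform on $[0,1]$, and $x_1$ is uniform and independent of them.

Fix $n\ge5$. Round $G(a_\mu)$ and $G(b_\mu)$ down to multiples $A_\mu$ and $B_\mu$ of $1/n$, and set
$$\hat y_\mu=\operatorname{sign}\big(G(\tilde z_\mu)-(1-U_\mu)A_\mu-U_\mu B_\mu\big).$$
Since $G(d_\mu)$ is uniform and independent of $(\tilde z_\mu,z_{\mu1})$, we have $\mathbb P(\hat y_\mu\ne y_{\mu1})\le2/n+o(1)$. The entropy in the lemma is therefore at least
$$H(x_1\mid\hat y,\mathcal O)-Mh_2(2/n)-o(N)=H(x_1\mid\hat y,\tilde F,A,B,x_2,\dots,x_P)-Mh_2(2/n)-o(N).$$

Given $x_2,\dots,x_P$, this is a generalized linear model with matrix $\tilde F$ and outputs $o_\mu=(\hat y_\mu,A_\mu,B_\mu)$. The law of $(A_\mu,B_\mu)$ depends on the normalized Gram matrix of $x_2,\dots,x_P$. It converges in total variation as that matrix tends to the identity. Changing one pair $(A_\mu,B_\mu)$ changes the conditional entropy by at most $\log2$, because $\hat y_\mu$ is a single bit. We may thus use the limiting law, at a cost $o(N)$, and apply (2).

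For the limiting channel,
$$I(z_1;o\mid\omega)=I\big(z_1;\hat y\mid\omega,(z_l,y_l)_{l\ge2}\big)\le\mathcal I(v)+h_2(2/n).$$
Letting $n\to\infty$ completes the proof. ∎

### Step 3: proof of Theorem 1(a)

Let $Q=1-\Phi$. Since $h_2(t)\ge t$ on $[0,1/2]$, we have $h(\gamma)\ge Q(\sqrt\gamma)$. Take $v=e^{-L}$ small, and define $\gamma_0$ by $Q(\sqrt{\gamma_0})=v$. Then $\gamma_0=2L-\log L+O(1)$.

The function $e^{t^2/2}Q(t)$ is decreasing. So, for $\gamma<\gamma_0$,
$$h(\gamma)\ge ve^{(\gamma_0-\gamma)/2}\ge v(\gamma_0-\gamma)/2 .$$
The infimum in Lemma 5 is thus at least $v\gamma_0/2$. With Lemma 4,
$$\liminf\frac1NH(x_1\mid F,y,x_2,\dots,x_P)\ge e^{-L}\big(\delta L-\tfrac12\log L-C\big).$$
For every $\delta>0$, the bracket is at least $1$ when $L$ is large. By (A.3), one can take $L=\ell(\delta)+O(1/\delta)$ for small $\delta$.

Given $x_2$, an estimate of $\bar X$ yields an estimate of $x_1$ with no more errors. Fano's inequality then gives $\liminf h_2(\mathcal E_N)\ge e^{-L}$. Hence $\liminf\mathcal E_N\ge e^{-L-O(\log L)}$. ∎

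### The common mode: proof of Theorem 1(b)

Reveal $\bar X_i$ and all rows other than $i$. With probability $2^{1-P}$, row $i$ is constant. Its two possible values then differ by a common shift $t=2F_{\mu i}$ of all the $z_{\mu l}$.

The $P+1$ outputs of sensor $\mu$ have probabilities of the form $G(b+t)-G(a+t)$. By (A.2), their square roots are $\sqrt{\Lambda/2}$-Lipschitz in $t$. The Hellinger affinity of the two hypotheses is therefore at least $1-(P+1)\Lambda F_{\mu i}^2$ for sensor $\mu$. For the whole of $(F,y)$ it is at least $(1-(P+1)\Lambda/N)^M$, which has a positive limit. The error probability of any test is at least a quarter of the squared affinity. ∎

## 4 Message-passing algorithm

Let $P=2$ and let $p_D$ be arbitrary. We estimate $s=(x_1-x_2)/\sqrt2$. Its entries are $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Put
$$s'=(x_1+x_2)/\sqrt2,\qquad w=Fs,\qquad w'=Fs',\qquad b_\mu=(y_{\mu1}-y_{\mu2})/2 .$$
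Then $b=\operatorname{sign}(w)$ if $|w'-\sqrt2d|<|w|$, and $b=0$ otherwise.

### 4.1 Scalar channels

For a standard Gaussian $w'$, let $f(w)=\mathbb P(|w'-\sqrt2d|<w)$ and $f_v(\omega)=\mathbb Ef(\omega+\sqrt v\xi)$. Define
$$J(v)=2\,\mathbb E\frac{f_v'(\omega)^2}{f_v(\omega)},\qquad\omega\sim\mathcal N(0,1-v).$$
Let $\operatorname{mmse}(\gamma)$ be the minimal mean squared error for an entry of $s$ given $\sqrt\gamma s+\xi$. The following lemma is proved in the appendix.

**Lemma 6.** *For every law $p_D$:*

*(i) $J(1)\ge2\kappa/\pi$, and $J(v)>\frac\kappa\pi\log(1/v)$ for $0<v\le1/3$.*

*(ii) $\operatorname{mmse}(\gamma)\le\sqrt{\pi/\gamma}\;e^{-\gamma/4}$ for $\gamma\ge1$.*

### 4.2 State evolution

Starting from $\hat s^0=0$ and $g^{-1}=0$, we iterate
$$\omega^t=F\hat s^t-c_tg^{t-1},\qquad g^t_\mu=b_\mu\,\phi_t(b_\mu\omega_\mu^t),\qquad \hat s^{t+1}=\eta_t\big(F^\top g^t-c_t'\hat s^t\big).$$
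Here $\phi_t$ is smooth with compact support, and $\eta_t$ is Lipschitz and acts entrywise. The Onsager coefficients $c_t=\mathbb E\eta'_{t-1}$ and $c'_t=\alpha\mathbb E[b^2\phi_t'(b\omega)]$ are evaluated in the following limit.

State evolution ([11], and Theorem 1 of [12]) describes the empirical laws of the iterates at each fixed $t$, with convergence in probability in the 2-Wasserstein distance. Suppose that in the limit
$$\mathbb E[s\hat s^t]=\mathbb E(\hat s^t)^2=1-v,\qquad \mathbb E[s'\hat s^t]=0,$$
with $v>0$. Then $(w,w',\omega^t)$ is asymptotically Gaussian, with $w=\omega+\sqrt v\xi$ and $w'$ independent of $(w,\omega)$. The argument of $\eta_t$ is distributed as
$$\frac{\alpha\,\mathbb E[g\,(w-\omega)]}{v}\,s+\alpha\,\mathbb E[gw']\,s'+\sqrt{\alpha\,\mathbb Eg^2}\;\xi',\tag{3}$$
with $\xi'$ an independent standard Gaussian.

Two routine adjustments put us under the hypotheses of [12]. First, its iterates have as many coordinates as there are signals. We add an unused coordinate driven by independent noise. Second, it requires $g$ to be Lipschitz. We replace the indicators of $b=1$ and $b=-1$ by Lipschitz functions of $(w,w',\arctan d)$, with values in $[0,1]$, that are close to them in $L^2$. Since $\|F\|_{\rm op}=O(1)$, this changes the first $t$ iterates arbitrarily little in mean square, and likewise the coefficients of (3).

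The map $(w,\omega)\mapsto(-w,-\omega)$ changes the sign of $g$, so $\mathbb E[gw']=0$. The common mode thus drops out. Gaussian integration by parts shows that the signal-to-noise ratio of (3) is
$$\gamma=2\alpha\,\frac{(\mathbb E\phi_tf_v')^2}{\mathbb E\phi_t^2f_v}.$$
Taking $\phi_t$ close to $f_v'/f_v$ brings $\gamma$ arbitrarily close to $\alpha J(v)$.

We let $\eta_t$ be the posterior mean of $s$ in (3). Since $\mathbb E[s'\mid s]=0$, the supposition holds again at time $t+1$, with $v_{t+1}=\operatorname{mmse}(\gamma)$. It holds at time $0$ with $v_0=1$.

### 4.3 Proof of Theorem 2(b)

Let $0\le\delta\le1/10$, so that $\alpha\kappa/\pi=4(1-\delta)$, and put $L_t=\log(1/v_t)$. By Lemma 6, the first iteration can be given $\gamma\ge7$, which yields $L_1>2$.

If $L_t\ge2$, the next iteration can be given $\gamma\ge4(1-\delta)L_t\ge\pi L_t$. Hence
$$L_{t+1}\ge(1-\delta)L_t+\tfrac12\log L_t .$$
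The right side is increasing in $L_t$. It exceeds $L_t$ on $[2,L_*)$, where $L_*$ is the largest solution of $\delta L=\frac12\log L$, and $L_*=\infty$ if $\delta=0$. Thus $\liminf L_t\ge L_*$. By (A.3), $L_*=\ell(\delta)+O(1/\delta)$ for small $\delta>0$.

Rounding $\hat s^t$ to $\{0,\pm\sqrt2\}$ gives a fraction of errors at most $2v_t+o(1)$. ∎

## 5 Stability analysis

State evolution does not see the last $o(N)$ errors. We now study the neighbourhood of the solution directly, for any $P\ge2$ and any law $p_D$.

Assume $\alpha_c/2\le\alpha\le A$. **In this section, constants depend only on $P$ and $A$, and not on $p_D$.** We condition on $X$ and assume $\|X^\top X/N-I\|_{\rm op}\le N^{-1/3}$, which holds w.h.p. The sensors are then i.i.d.

### 5.1 A cost function built from gaps

For a cutoff $0<r\le1/2$, let $\psi(g)=(g^2+r^2)^{-1/2}$ and
$$\mathcal L(X')=\sum_\mu\ \sum_{l,m:\,y_{\mu l}>y_{\mu m}}\operatorname{arsinh}\frac{(FX')_{\mu l}-(FX')_{\mu m}}r .$$
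This function depends only on $\bar X'$. Its gradient is $\nabla\mathcal L(X')=F^\top S(y,FX')$, where $S$ acts on each sensor by
$$S(y,z)=\sum_{y_l>y_m}\psi(z_l-z_m)(e_l-e_m).$$
We denote the rows of the gradient by $\nabla_i\mathcal L$, and put $\gamma=2\alpha PK\log(1/r)$.

Let $\mathcal D$ be the set of nonzero vectors $\Pi_0(x'-x)$ with $x,x'\in\{\pm1\}^P$. A nonconstant vector has at least $P-1$ pairs of unequal entries. So every $D\in\mathcal D$ satisfies
$$|D|^2\ge\frac{4(P-1)}P\ge2,\qquad\frac{\gamma|D|^2}8\ge\frac\alpha{\alpha_c}\log\frac1{r^2}.\tag{4}$$

For $k\ge1$, write $\epsilon=k/N$ and $L=\log(1/\epsilon)$. Call an $N\times P$ matrix *$k$-sparse* if its rows lie in $\mathcal D\cup\{0\}$ and at most $2k$ of them are nonzero. For small $\epsilon$ there are at most $e^{CkL}$ such matrices. At most $e^{j(L+C)}$ of them have exactly $j\ge k/2$ nonzero rows.

Fix a $k$-sparse $T$, and let $\Delta$ be a $k$-sparse matrix multiplied by a number in $[0,1]$. For one sensor, put $t=(FT)_\mu$, $u=(F\Delta)_\mu$ and
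$$V=\langle t,S(y,z)\rangle,\qquad W=\langle t,S(y,z+u)-S(y,z)\rangle .$$

**Lemma 7.** *There is $C_0\ge1$ such that, if $r^2\ge C_0\epsilon$, $0\le a\le1$ and $0\le\lambda\le r^2/(C_0\epsilon)$, then*
$$M\big(\mathbb Ee^{aV+\lambda W}-1\big)\le\frac{a^2}2\gamma|T|^2-\lambda\gamma\langle T,\Delta\rangle+C(1+\lambda)k .$$
*Moreover, $S=S(y,z)$ satisfies $\alpha\,\mathbb E[SS^\top]=\gamma\Pi_0+O(1)$ and $\mathbb E|z||S|\le C$.*

*Proof.* Gaussian regression gives $(t,u)=Bz+\xi$, where $B=O(\epsilon)$ and $\xi$ is independent of $(z,d)$. The covariance of $\xi$ is that of $(t,u)$ up to $O(\epsilon^2)$. Write $\xi$ as a linear image of a standard Gaussian $\xi_0\in\mathbb R^{2P}$, and let $\zeta=1+|z|+|\xi_0|$. Then $|t|,|u|\le C\sqrt\epsilon\,\zeta$.

*Gaps.* Let $E_{lm}=\{z_l>d>z_m\}$ and $g=z_l-z_m$. If $\rho$ is the density of $(z_l,z_m)$, the density of $g$ on $E_{lm}$ is
$$\mathbb E_d\int_0^g\rho(d+\theta,d+\theta-g)\,\mathrm d\theta=g\big(K+O(g)+O(N^{-1/3})\big).$$
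It remains $O(g)$ after weighting by $e^{c\zeta^2}$, for a small constant $c>0$. Since $r^2\ge1/N$, we obtain
$$\mathbb E[\psi(g)^2;E_{lm}]=K\log\tfrac1r+O(1),\qquad\mathbb E[\psi'(g);E_{lm}]=-K\log\tfrac1r+O(1).\tag{5}$$
The sum $\Psi=\sum_{l\ne m}\mathbf 1_{E_{lm}}\psi(z_l-z_m)\le C/r$ satisfies
$$\mathbb E[e^{c\zeta^2}\Psi^n]\le C,\quad C\log(1/r),\quad C/r,\quad C/r^2\qquad\text{for }n=1,2,3,4\text{ respectively}.\tag{6}$$
In particular $\mathbb E|z||S|\le C$.

Terms of $\mathbb E[SS^\top]$ coming from two different pairs are $O(1)$. Indeed, each gap is the sum of two distances $a_n=|z_n-d|$. If the pairs share an index, use $(a_1+a_2)^{-1}(a_1+a_3)^{-1}\le(a_1a_2a_3)^{-2/3}$. If they do not, use $(a_1+a_2)^{-1}\le(a_1a_2)^{-1/2}$ for each pair. These bounds are integrable uniformly in $d$. Since $\sum_{l\ne m}(e_l-e_m)(e_l-e_m)^\top=2P\Pi_0$, the formula for $\mathbb E[SS^\top]$ follows from (5).

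*Moments of $V$.* We have $|V|\le C\sqrt\epsilon\,\zeta\Psi\le C\zeta$. Averaging first over $\xi$ gives
$$M\,\mathbb EV=O(k),\qquad M\,\mathbb EV^2=\gamma|T|^2+O(k).$$

*Moments of $W$.* We have $|\psi'|\le\psi^2$ and $|\psi''|\le2\psi^3$. Since $1/\psi$ is 1-Lipschitz, we also have $\psi(g+\theta)\le(1+|\theta|/r)\psi(g)$. Therefore
$$|W|\le C\epsilon\zeta^2\min\{r^{-2},\zeta^2\Psi^2\},$$
$$\Big|W-\sum_{l\ne m}\mathbf 1_{E_{lm}}(t_l-t_m)(u_l-u_m)\psi'(z_l-z_m)\Big|\le C\epsilon^{3/2}\zeta^6\Psi^3 .$$
Given $(z,d)$, the mean of $(t_l-t_m)(u_l-u_m)$ is
$$\langle T(e_l-e_m),\Delta(e_l-e_m)\rangle/N+O\big(\epsilon^2(1+|z|^2)\big).$$
With (5) and (6), this gives $M\,\mathbb EW=-\gamma\langle T,\Delta\rangle+O(k)$.

*Expansion.* Taylor's formula gives
$$e^{aV+\lambda W}\le1+aV+\tfrac12a^2V^2+\lambda W+\big(|V|^3+\lambda|VW|+\lambda^2W^2\big)e^{|V|+\lambda|W|}.$$
If $C_0$ is large, then $|V|+\lambda|W|\le C+c\zeta^2/2$. By (6), the mean of the last term is at most
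$$C\big((1+\lambda)\epsilon^{3/2}/r+\lambda^2\epsilon^2/r^2\big)\le C(1+\lambda)\epsilon .\qquad∎$$

### 5.2 Above the transition

**Proposition 8.** *For $\eta>0$ there is $\epsilon_0=\epsilon_0(P,A,\eta)>0$ with the following property. If $\alpha\ge(1+\eta)\alpha_c$, then w.h.p. every $X'$ with $\operatorname{dist}(X',X)\le\epsilon_0N$ is turned into $\bar X$ by $O(\log N)$ rounded gradient steps.*

The statement is uniform in $X'$, so $X'$ may depend on the data.

*Proof.* Define $\beta$ by $(1+\eta)(1-\beta)=1+\eta/2$. For an integer $1\le k\le\epsilon_0N$, take $r^2=\epsilon^{1-\beta}$ and $j=\lceil k/2\rceil$. The step at scale $k$ replaces $X'_i$ by a vector $X''_i\in\{\pm1\}^P$ whose projection is nearest to $\bar X'_i+\nabla_i\mathcal L(X')/\gamma$.

Apply Lemma 7 with $a=0$ and $\lambda=\epsilon^{-\beta}/C_0\ge1$. For a suitable $C_1$, the inequality
$$\sum_\mu W_\mu\le-\gamma\langle T,\Delta\rangle+C_1k\tag{7}$$
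fails with probability at most $e^{-\lambda k}$. For small $\epsilon_0$, it therefore holds for all $k$-sparse $T$ and $\Delta$, except with probability $e^{-kL}$.

Now apply the lemma with $a=1/2$ and $\lambda=0$, to a $T$ with $j$ nonzero rows. By (4), the inequality
$$\sum_\mu V_\mu<\gamma|T|^2/2-C_1k\tag{8}$$
fails with probability at most $e^{-\gamma|T|^2/8+Ck}\le e^{-j(1+\eta/2)L+Ck}$. So it holds for all such $T$, except with probability $e^{-\eta kL/8}$.

These failure probabilities sum to $o(1)$ over $1\le k\le\epsilon_0N$. Assume that (7) and (8) hold at all scales.

Let $\operatorname{dist}(X',X)\le k$ and $\Delta=\bar X'-\bar X$. Suppose that $\bar X''$ has at least $j$ wrong rows, and let $T$ be $\bar X''-\bar X$ restricted to $j$ of them. The rounding rule and (7), (8) give
$$\frac{\gamma|T|^2}2\le\langle T,\gamma\Delta+\nabla\mathcal L(X')\rangle=\gamma\langle T,\Delta\rangle+\sum_\mu(V_\mu+W_\mu)<\frac{\gamma|T|^2}2 ,$$
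a contradiction. Hence $\operatorname{dist}(X'',X)\le j-1<k/2$. We repeat with $k\leftarrow j-1$ until $k=0$. ∎

**Proof of Theorem 2(a).** By Section 4.3 with $\delta=0$, a fixed number of iterations on the first $\alpha_cN$ sensors leaves at most $\epsilon_0N$ errors w.h.p. Proposition 8, applied to all the sensors, removes them. Each iteration of either stage costs $O(N^2)$ operations. ∎

### 5.3 At and below the transition

The plain union bound misses the factor $1/\sqrt{\log(1/v)}$ that produces the singularity (1). We recover it by first controlling the individual rows of the gradient.

**Proposition 9.** *There is $C_2$ with the following property. Let $0\le\delta\le1/2$, and fix $\epsilon=e^{-L}$ such that $\frac12\log L-\delta L\ge C_2$. Take $k=\epsilon N$ and $r^2=C_0\epsilon$. Then w.h.p.*
$$\mathcal L(X')<\mathcal L(X)\qquad\text{whenever}\quad k/2\le\operatorname{dist}(X',X)\le2k .$$

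Consequently, maximizing $\mathcal L$ within distance $k$ of any estimate with at most $k$ errors gives an estimate with fewer than $k/2$ errors.

*Proof.* Taking $C_2$ large makes $L$ large. We have $\gamma\ge cL$ and, by (4), $\gamma|D|^2/8\ge(1-\delta)L-C$. Let $S$ now be the $M\times P$ matrix $S(y,z)$, and let $\Sigma=S^\top S/N$. Let $\mathcal G$ be the event that
$$\|\Sigma-\gamma\Pi_0\|_{\rm op}\le C\qquad\text{and}\qquad\sum_i\sum_{D\in\mathcal D}\Big(\langle D,\nabla_i\mathcal L(X)\rangle-\frac{\gamma|D|^2}2\Big)_+\le k .$$

*Step 1: $\mathcal G$ holds w.h.p.* The first condition follows from Lemma 7 and the law of large numbers.

Given $(z,d)$, the matrix $F$ has the law of $\tilde F+(z-\tilde FX)(X^\top X)^{-1}X^\top$, with $\tilde F$ an independent copy. Thus $\nabla\mathcal L(X)$ has the law of
$$\tilde F^\top S+X(X^\top X)^{-1}(z-\tilde FX)^\top S .$$
The rows of the first term are i.i.d. $\mathcal N(0,\Sigma)$. Those of the second are w.h.p. bounded by $C$, because $\mathbb E|z||S|\le C$ and $(\tilde FX)^\top S/N\to0$.

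For a standard Gaussian $\xi$ and $\theta>0$, we have $\mathbb E(\xi-\theta)_+\le\varphi(\theta)/\theta^2$. By the law of large numbers, the double sum is w.h.p. at most
$$CN\gamma^{-1/2}\max_De^{-\gamma|D|^2/8}\le C'k\,e^{\delta L-\frac12\log L},$$
which is at most $k$ when $C_2$ is large.

*Step 2: one competitor.* Fix $\Delta=\bar X'-\bar X$ with $j\in[k/2,2k]$ nonzero rows, and take $T=\Delta$. Then
$$\mathcal L(X')-\mathcal L(X)=\sum_\mu(V_\mu+\bar W_\mu),$$
where $\bar W$ is the average over $\theta\in[0,1]$ of the variable $W$ built from $(\Delta,\theta\Delta)$. Jensen's inequality and Lemma 7 give
$$\mathbb E\exp\sum_\mu\big(V_\mu/2+\bar W_\mu\big)\le\exp\big(-3\gamma|\Delta|^2/8+Ck\big).\tag{9}$$

For the nonzero rows of $\Delta$, set $\nu_i=\langle\Delta_i,\nabla_i\mathcal L(X)\rangle-\gamma|\Delta_i|^2/2$. Then $\sum_i\nu_i=\sum_\mu V_\mu-\gamma|\Delta|^2/2$. On $\mathcal G$ we have $\sum_i(\nu_i+|\nu_i|)/2\le k$. So on $\mathcal G\cap\{\mathcal L(X')\ge\mathcal L(X)\}$,
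$$1\le\exp\Big(k+\frac{\gamma|\Delta|^2}4+\sum_\mu\big(V_\mu/2+\bar W_\mu\big)-\frac{\|\nu\|_1}2\Big).\tag{10}$$

Condition on $(z,F\Delta,d)$. This fixes $S$ and all the $V_\mu$ and $\bar W_\mu$. Assume the first condition of $\mathcal G$. Let $\Pi$, of rank at most $2P$, project onto the columns of $X$ and $\Delta$. Up to constants, the $\nu_i$ are jointly distributed as $\langle\Delta_i,((1-\Pi)\tilde F^\top S)_i\rangle$.

The vector $\nu'$ with entries $\langle\Delta_i,(\Pi\tilde F^\top S)_i\rangle$ is independent of $\nu$. It has $\mathbb E|\nu'|^2\le C\gamma$, hence $\mathbb E\|\nu'\|_1=o(N)$. The sum $\nu+\nu'$ has independent Gaussian entries, with variances $\Delta_i^\top\Sigma\Delta_i\ge\gamma$. By the triangle inequality and Jensen's inequality,
$$\mathbb Ee^{-\|\nu\|_1/2}\le e^{\mathbb E\|\nu'\|_1/2}\;\mathbb Ee^{-\|\nu+\nu'\|_1/2}\le e^{o(N)}\big(2/\sqrt\gamma\big)^j .$$
Combining this with (9) and (10) gives
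$$\mathbb P\big(\mathcal G,\ \mathcal L(X')\ge\mathcal L(X)\big)\le\exp\Big(-j\big[(1-\delta)L+\tfrac12\log L-C\big]\Big).$$

*Step 3: all competitors.* There are at most $e^{j(L+C)}$ choices of $\Delta$ for each $j$. For large $C_2$, the union bound is at most $\sum_{j\ge k/2}e^{-j}\to0$. ∎

## 6 Case study: nearly calibrated sensors

Let $d=\tau d_0$. As $\tau\to0$, $\alpha_c$ decreases to $4\pi/(P-1)$. We can therefore fix the bound $A$ of Section 5, and with it all the constants of that section, independently of $\tau$.

Write $y^0=\operatorname{sign}(Fx_1)$ and $q=\mathbb P(y_{\mu1}\ne y^0_\mu)$. Then $q\to0$ as $\tau\to0$.

**Lemma 10.** *Let $\alpha_1>\alpha_0$ and $\epsilon>0$. For all sufficiently small $\tau$, some decoder using $\alpha_1N$ sensors achieves $\operatorname{dist}(\hat X,X)\le\epsilon N$ w.h.p.*

*Proof.* We decode each signal separately, say $x_1$. Choose $\alpha'\in(\alpha_0,\alpha_1)$. On the first $\alpha'N$ sensors, $H(x_1\mid F,y^0)=o(N)$. By Markov's inequality, there is a list of size $e^{o(N)}$, depending only on $(F,y^0)$, that contains $x_1$ w.h.p.

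Take the union of these lists over all sign vectors within Hamming distance $2q\alpha'N$ of the observed one. This union contains $x_1$ w.h.p., and has size at most $\exp(\alpha'Nh_2(2q)+o(N))$.

On each remaining sensor, a candidate $x'$ disagrees with the measurement with a probability within $q$ of $\angle(x',x_1)/\pi$. By Hoeffding's inequality, all the empirical disagreement rates are w.h.p. within a quantity of their means that tends to zero with $q$. The candidate with the fewest disagreements thus makes an angle with $x_1$ that tends to zero with $q$. ∎

**Proof of Theorem 3(a).** Fix $\alpha_1\in(\alpha_0,4\pi/(P-1))$, and fix $L_1$ with $\frac12\log L_1\ge C_2+1$. Take $\tau$ small enough for Lemma 10 with $\epsilon=e^{-L_1}$. Let $\delta\ge0$ be small enough that $\alpha\ge\alpha_1$ and $\delta L_1\le1$.

The set of $L$ with $\frac12\log L-\delta L\ge C_2$ is an interval containing $L_1$. By (A.3), its right end is $\ell(\delta)+O(1/\delta)$, and it is infinite if $\delta=0$. Starting from Lemma 10, we halve the error by Proposition 9 as long as $L$ lies in this interval.

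For $\delta>0$, finitely many halvings give the upper bound in (1). For $\delta=0$, they give an arbitrarily small error, and Proposition 8 then gives perfect recovery at every $\alpha>\alpha_c$. Since $\tau d_0$ has a regular law, Theorem 1(a) supplies the matching lower bounds. ∎

**Proof of Theorem 3(b).** By (a), we may assume $4\pi/(P-1)\le\alpha_0$.

If $\alpha>\alpha_0$, there is $\eta>0$ such that $\alpha\ge(1+\eta)\alpha_c$ for all small $\tau$. Since $\epsilon_0$ does not depend on $\tau$, Lemma 10 and Proposition 8 give perfect recovery for small $\tau$.

If $\alpha<\alpha_0$, revealing $d$ and $y^0$ shows that
$$H(x_1\mid F,y,x_2,\dots,x_P)\ge H(x_1\mid F,y^0)-Mh_2(q).$$
For small $\tau$, the right side is at least a positive multiple of $N$ along a subsequence. Fano's inequality then excludes perfect recovery. ∎

## Conclusion and perspectives

For thresholds with a Lipschitz density, perfect recovery of binary signals survives decalibration only for the differences between signals. It rests on the rare sensors whose threshold falls between two nearly equal projections. For two signals, this replaces the first-order transition of the binary perceptron by an infinite-order transition at $4\pi/\mathbb Ee^{-d^2}$, and every larger rate is achievable in polynomial time.

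### Open problems

**Three or more signals with widely spread thresholds.** For regular laws, Theorem 1 and pairwise use of Theorem 2 give $\frac{4\pi}{(P-1)\kappa}\le\alpha^*\le\frac{4\pi}\kappa$. We have not determined $\alpha^*$ in this range outside the regime of Theorem 3. We have also not determined the best polynomial-time rate for $P\ge3$.

**Irregular threshold laws.** The experiments of [1] use uniform and discrete thresholds. Theorem 2 applies to them, but Theorem 1 does not. Jumps and atoms of $p_D$ are further sources of divergent Fisher information and should lower the rate.

## Appendix: useful inequalities

### A.1 Lipschitz densities

Let $p$ be a $\Lambda$-Lipschitz density, $a<b$ and $t\in\{a,b\}$. Then
$$\frac{p(t)^2}{G(b)-G(a)}\le\frac{p(t)}{b-a}+2\Lambda,\tag{A.1}$$
$$(p(b)-p(a))^2\le2\Lambda\,(G(b)-G(a)).\tag{A.2}$$
Infinite endpoints are allowed, with $p(\pm\infty)=0$ and $0/0=0$.

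Both follow from $p(\theta)\ge p(t)-\Lambda|\theta-t|$. Put $g=b-a$. If $\Lambda g\le p(t)$, the integral of $p$ over $(a,b)$ is at least $gp(t)-\Lambda g^2/2$, and the ratio in (A.1) is at most $p(t)/g+\Lambda$. Otherwise the integral is at least $p(t)^2/(2\Lambda)$. For (A.2), the region under $p$ contains a triangle of height $|p(b)-p(a)|$ and slope $\Lambda$.

### A.2 The singularity

For every fixed real $C$, as $\delta\downarrow0$,
$$\text{the largest solution of }\ \delta L-\tfrac12\log L=C\ \text{ is }\ \ell(\delta)+O(1/\delta).\tag{A.3}$$
Indeed, the left side is increasing for $L>1/(2\delta)$. At $L=\ell(\delta)+c/\delta$, it tends to $c+\frac12\log2$.

### A.3 Proof of Lemma 6

**(i)** Put $\sigma=\sqrt v$. For $w>0$,
$$f'(w)=2\varphi(w)\,m(w),\qquad m(w)=\mathbb E\big[e^{-d^2}\cosh(\sqrt2\,dw)\big],$$
and $f=0$ for $w\le0$. The function $m$ is nondecreasing on $[0,\infty)$, with $m(0)=\kappa$. Let a superscript $0$ denote the case $d=0$, where $m=1$. Then $f_v'\ge\kappa(f_v^0)'$.

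The ratio $f_v'(\omega)/f_v(\omega)$ is the mean of the increasing function $w\mapsto\sigma^{-1}(\varphi/\Phi)((\omega-w)/\sigma)$ under the probability density proportional to $f'(w)\Phi((\omega-w)/\sigma)$. Reweighting by the nondecreasing function $m$ can only increase this mean. Hence $J\ge\kappa J^0$.

Set $\omega=\sqrt{v(1+v)}\,t$ and $R(t)=\int_{-\infty}^t\Phi=\mathbb E(t+\xi)_+$. A Gaussian convolution gives
$$(f_v^0)'(\omega)=\frac{2\varphi(\sigma t)\Phi(t)}{\sqrt{1+v}},\qquad f_v^0(\omega)\le2\sigma\varphi(0)R(t).$$
At $v=1$ we have $(f_1^0)'(0)=1/(2\sqrt\pi)$ and $f_1^0(0)=1/4$, so $J^0(1)=2/\pi$.

For $v\le1/3$, the constant $c_v=1+\frac{1+v}{2(1-v)}$ is at most $2$, and
$$\pi J^0(v)\ge\frac2{\sqrt{1-v^2}}\int_{\mathbb R}e^{-c_vvt^2}\frac{\Phi(t)^2}{R(t)}\,\mathrm dt .$$
By Cauchy–Schwarz,
$$\frac{\Phi(t)^2}{R(t)}+\frac{\Phi(-t)^2}{R(-t)}\ge\frac1{\mathbb E|t+\xi|}\ge\frac1{\sqrt{1+t^2}} .$$
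Let $Y$ be a standard exponential variable. Using $\operatorname{arsinh}x\ge\log(2x)$, we get
$$\pi J^0(v)\ge2\int_0^\infty\frac{e^{-2vt^2}}{\sqrt{1+t^2}}\,\mathrm dt=2\,\mathbb E\operatorname{arsinh}\sqrt{\frac Y{2v}}\ge\log\frac2v+\mathbb E\log Y>\log\frac1v ,$$
because $-\mathbb E\log Y=0.577\ldots<\log2$.

**(ii)** The posterior variance is a sum over unordered pairs of values of $s$. Consider a pair at distance $D$, with prior weights $p_1,p_2$ and joint densities $\rho_1,\rho_2$. It contributes at most $D^2\int\rho_1\rho_2/(\rho_1+\rho_2)$. For some constant $c$, this equals
$$\frac{D^2}2\sqrt{p_1p_2}\;e^{-\gamma D^2/8}\;\mathbb E\operatorname{sech}\Big(\frac{\sqrt\gamma D}2\xi+c\Big)\le\frac D2\sqrt{\frac{2\pi p_1p_2}\gamma}\;e^{-\gamma D^2/8},$$
since $\int\operatorname{sech}=\pi$. Two pairs have $D^2=2$ and $p_1p_2=1/8$. The third has $D^2=8$ and $p_1p_2=1/16$. The total is
$$\sqrt{\pi/\gamma}\;e^{-\gamma/4}\big(2^{-1/2}+\tfrac12e^{-3\gamma/4}\big),$$
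and the bracket is below $1$ for $\gamma\ge1$. ∎
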